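# Predicting the Limit of Projected Gradient and of Nesterov's Acceleration on Nonnegative Least Squares is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing the squared distance to a rational affine subspace over the nonnegative orthant. This problem is convex and quasi strongly convex, and the minimizer nearest to a given initial point can be computed in polynomial time. We prove that locating the minimizer selected by projected gradient, with step size $1/L$, is PSPACE-complete. That minimizer can still be approximated within $\varepsilon R$ in time polynomial in the input size and $1/\varepsilon$, where $R$ is the initial distance to the solution set. For Nesterov's acceleration with the FISTA parameters, even approximation within $cR$ is PSPACE-hard, for an absolute constant $c>0$. The dimension is part of the input, and the condition number is unrestricted.

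**2010 Mathematics Subject Classification:** Primary 90C25, 68Q17; Secondary 47H09, 65K05, 90C20. **Keywords:** FISTA, alternating projections, quasi strong convexity, implicit bias, PSPACE.

## 1 Introduction

**Notations.** Norms are Euclidean, $\Pi_C$ is the projection onto $C$, and $\delta_C$ is the indicator of $C$. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$ coordinatewise. For an affine subspace $V\subseteq\mathbb R^n$ given by rational data, we minimize

$$F=f+g,\qquad f=\tfrac12\operatorname{dist}(\cdot,V)^2,\qquad g=\delta_{\mathbb R^n_+}. \tag{P}$$

Here $f(x)=\frac12\|Ax-b\|^2$ for a rational orthogonal projector $A$. Thus (P) is a nonnegative least squares problem with $L=1$, and $f$ is quasi strongly convex on the orthant [17]. The proximal gradient operator is $T=\Pi_{\mathbb R^n_+}\Pi_V$. The set of minimizers is $X^+$, the initial point is $x_0$, and $R=\operatorname{dist}(x_0,X^+)$.

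**Major results.** Necoara, Nesterov and Glineur [17] prove an accelerated linear rate under quasi strong convexity, assuming that all extrapolated points have the same projection onto $X^+$. The draft [1] keeps this hypothesis as Assumption 3.8(vi). When it holds, the method converges to $\Pi_{X^+}x_0$, which for (P) is computable in polynomial time [14].

FISTA is now known to converge without such a hypothesis [5, 12], so one can ask which minimizer it selects. Moursi, Naguib, Pavlovic and Vavasis [15] show that the answer is $\Pi_{X^+}x_0$ for a quadratic on an affine set. They also show that FISTA and proximal gradient can have different limits outside that case. We show that sign constraints already exclude any efficiently computable answer, unless P = PSPACE.

1. Computing the limit of projected gradient on (P) to unit absolute accuracy is PSPACE-complete (Corollary 4.2). The hardness persists for every fixed constant momentum (Theorem 3.5).
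2. Computing the limit of FISTA on (P) within $cR$ is PSPACE-hard, for an absolute constant $c>0$ (Theorem 3.6).
3. Without momentum, accuracy $\varepsilon R$ is attainable in time polynomial in the input size and $1/\varepsilon$ (Proposition 4.1). Hence acceleration makes the limit harder to approximate, unless P = PSPACE.

**Earlier work.** Hardness of predicting an algorithm is known for the simplex method [8, 9]. It is also known for online gradient descent, where the loss changes between steps [7]. To our knowledge, it was not known for a gradient method on one fixed convex objective. Attia and Koren [2] showed that Nesterov's method can amplify perturbations exponentially, which motivates our amplifiers.

The main obstacle is that $T$ is nonexpansive, so it cannot restore a weakened signal. We therefore encode computations by permutations of five symbols [3, 6], which can be realized with almost no loss. One coordinate serves as a clock. A Klee–Minty cube [13] with an exponentially large shadow, as in [16], selects the instruction for each clock value. We also borrow the tent map expansion of the parabola [22] and the device of turning a vector by many projections, used for instance in [11].

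## 2 Precursor materials for the hardness proofs

The algorithm is that of [1, Definition 2.1] with $q_k=0$ and $B_k=1$.

**Definition 2.1 (similar triangle form)** *Put $v_0=x_0$ and $t_k=1/\alpha_k$. For $k\ge1$,*

$$y_k=\alpha_kv_{k-1}+(1-\alpha_k)x_{k-1},\qquad x_k=T(y_k),\qquad v_k=x_{k-1}+t_k(x_k-x_{k-1}).$$

(i) *The **constant rule** has $\alpha_k=\alpha$ for a fixed rational $\alpha\in(0,1]$, and $t_0=1/\alpha$. Projected gradient is the case $\alpha=1$.*

(ii) ***Nesterov's rule** has $t_0=0$, $t_k\ge1$ and $t_k^2-t_k=t_{k-1}^2$. This is FISTA [4].*

Write $d_k=x_k-x_{k-1}$ and $d_0=0$. Then $y_k=x_{k-1}+\beta_kd_{k-1}$ with $\beta_k\in[0,1]$. Under Nesterov's rule, $t_k\ge k/2$ and $1-\beta_k\le4/k$. The limit $x_\infty$ exists under both rules [21, 5].

**Definition 2.2 (the limit problem)** *An instance of $\mathrm{LIMIT}(\Delta)$ consists of rational $V,x_0,\tau$ and an index $i$, with the promise that $|(x_\infty)_i-\tau|\ge\Delta$. The task is to decide whether $(x_\infty)_i>\tau$.*

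All hardness statements refer to polynomial time many-one reductions.

**Definition 2.3 (proximal gradient gap)** *For a convex composite objective $F$ with unit step operator $T$, put*

$$\mathcal E(z,y)=F(z)-F(Ty)+\tfrac12\|z-y\|^2-\tfrac12\|z-Ty\|^2 .$$

This is the gap of [1] with $\mu=0$. It is nonnegative when $L\le1$ [4].

It is convenient to follow the iterates on $V$. Let $P$ be the projector onto the direction space of $V$, and let $h(x)=\frac12\|x_-\|^2$ for $x\in V$. Then $h$ is convex, and its gradient $\nabla h(x)=-Px_-$ is 1-Lipschitz. The map $\Pi_V$ preserves affine combinations, and $\Pi_V\Pi_{\mathbb R^n_+}y=y-\nabla h(y)$ on $V$. So the projections of $x_k,y_k,v_k$ onto $V$ obey Definition 2.1 with operator $y\mapsto y-\nabla h(y)$. We call them the *shadow iterates*. The true $x_k$ is the positive part of the shadow $y_k$.

**Lemma 2.4 (two consequences of the gap)** *For the shadow iterates, with $G_k=\nabla h(y_k)$:*

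(i) *$h(x_k)+\frac12\|d_k\|^2\le h(x_0)$ and $\sum_k\|G_k\|^2\le8h(x_0)$.*

(ii) *For every minimizer $x^*$ of $h$, the quantity $t_k^2(h(x_k)-h(x^*))+\frac12\|v_k-x^*\|^2$ is nonincreasing in $k\ge0$.*

*Proof.* Let $y^+=y-\nabla h(y)$. Apply the standard inequality

$$h(a)\ge h(b)+\langle\nabla h(b),a-b\rangle+\tfrac12\|\nabla h(a)-\nabla h(b)\|^2$$

to $(a,b)=(z,y)$ and to $(a,b)=(y,y^+)$. For the gap of $h$, this gives

$$\mathcal E(z,y)\ge\tfrac12\|\nabla h(z)-\nabla h(y)\|^2+\tfrac12\|\nabla h(y^+)\|^2 .$$

Since $\|x_{k-1}-y_k\|\le\|d_{k-1}\|$, the energy $h(x_k)+\frac12\|d_k\|^2$ drops by at least $\mathcal E(x_{k-1},y_k)$ at step $k$. Summing, and using $\|\nabla h(x_0)\|^2\le2h(x_0)$, proves (i).

For (ii), expanding $v_k=v_{k-1}-t_kG_k$ shows that the stated quantity equals

$$(t_k^2-t_k)\big(h(x_{k-1})-h(x^*)\big)+\tfrac12\|v_{k-1}-x^*\|^2-t_k\mathcal E(x^*,y_k)-(t_k^2-t_k)\mathcal E(x_{k-1},y_k).$$

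Both rules have $t_k^2-t_k\le t_{k-1}^2$. ■

**Fact 2.5 (Barrington [3], Cai and Furst [6])** *For every language in PSPACE there is a polynomial $p$ with the following property. Each word of length $\ell$ determines $2^{p(\ell)}$ permutations of $\{1,\dots,5\}$. Each permutation is computable in polynomial time from the word and its index. Their composition fixes $1$ exactly when the word is accepted.*

We restate this using one token and six slots $0,\dots,5$. The token starts in slot 1. A *transfer* $p\to q$ moves the token to $q$ if it is in $p$, and otherwise does nothing. The transposition $(p\ q)$ is the sequence $p\to0$, $q\to p$, $0\to q$.

We thus obtain $S=12\cdot2^{p(\ell)}$ transfers, some of them idle, each computable from its index. **The token is never in $q$ when $p\to q$ begins, and it ends in slot 1 exactly when the word is accepted.** Slot $p$ will be the basis vector $e_p\in\mathbb R^6$.

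**Definition 2.6 (LP function)** *An LP function is an everywhere finite function*

$$\varphi(u)=\min\{z_1:\ w(u,z)\ge0\},$$

*presented by the rational affine map $w$.*

LP functions are convex and piecewise linear. Positive combinations, maxima and affine substitutions of them can be formed in polynomial time. We use the standard polynomial bounds on the bit size of basic solutions [19, Chapter 10].

**Definition 2.7 (approximate trajectory)** *Let $u(\theta)$ and $\xi(\theta)\in\partial\varphi(u(\theta))$ be piecewise constant, and put*

$$v(\theta)=u_0-\int_0^\theta\xi,\qquad \bar v(\theta)=\begin{cases}v(\theta)&\text{in the plain case},\\[2pt] \theta^{-1}\int_0^\theta v&\text{in the accelerated case}.\end{cases}$$

*They form an $\varepsilon$-trajectory from $u_0$ if $\|u(\theta)-\bar v(\theta)\|\le\varepsilon$ throughout.*

We call $\xi$ the *force* and its integral the *impulse*. The two cases approximate the subgradient flow and, with $\theta=t^2/4$, the differential equation of [20].

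## 3 Deriving the hardness results

### 3.1 Preparations for the hardness proofs

The first lemma shows that (P) can imitate an LP function.

**Lemma 3.1 (hardness preparations part I)** *Fix a rule. Let $\varphi\ge0$ be an LP function on $\mathbb R^d$ with a zero within distance $4$ of a rational point $u_0$, where $\|u_0\|\le1$. Let $\Theta\ge1$ and $\varepsilon\in(0,1)$ be rational.*

*In polynomial time one can compute $V$, $x_0\in V$ and $\gamma\in(0,\varepsilon]$ such that $\gamma R\le5$ and the following holds. There is an $\varepsilon$-trajectory from $u_0$ on $[0,2\Theta]$, plain for the constant rule and accelerated for Nesterov's rule, and a time $\theta^*\in[\Theta,2\Theta]$, with*

$$\|U(x_\infty)-v(\theta^*)\|\le2\operatorname{dist}\big(v(\theta^*),\varphi^{-1}(0)\big)+\varepsilon. \tag{1}$$

*Here $U(x)$ is $\gamma$ times the first $d$ coordinates of $x$, minus $20\cdot\mathbf 1$. Under Nesterov's rule, (1) is asserted only if $\varphi(u(\theta^*))=0$.*

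*Proof.* **Step 1: the instance.** Let $\mathcal U$ be the ball of radius 20 about the origin. Choose $H\ge1$ of polynomial bit size so that $\varphi$ is $H$-Lipschitz and, for each $u\in\mathcal U$, the LP has an optimal solution $z(u)$ and an optimal multiplier, both of norm at most $H$. Duality gives

$$z_1\ge\varphi(u)-H\|w(u,z)_-\|\qquad\text{for all }z\text{ and all }u\in\mathcal U.$$

Choose an integer $D$ with $\varepsilon_1:=H\sqrt{6/D}\le\varepsilon^2/(1000\,\Theta H)$. Let $V$ be the range of the injective affine map

$$X(u,z)=\Big(\frac{u+20\cdot\mathbf 1}{\gamma},\ \ w(u,z),\ \ H\mathbf 1+z,\ \ H\mathbf 1-z,\ \ -1-\frac{z_1}{D},\ \ z_1-\frac1D\Big),$$

and put $x_0=X(u_0,0)$. Write $x^{\rm s}$ for the first block of $x$ and $x^{\rm f}$ for the rest.

Below, $K$ denotes varying bounds of polynomial bit size that **do not depend on $\gamma$**. We choose $\gamma$ last. It only has to be smaller than a fixed power of $\varepsilon/K$, so it too has polynomial bit size.

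Put $\Psi=D\big(h-\frac12(1+D^{-2})\big)$. The last two coordinates, together with the constant, contribute

$$\chi(z_1)=\tfrac D2\big[(1+z_1/D)_+^2+(1/D-z_1)_+^2-1-D^{-2}\big].$$

This function is nonnegative and vanishes only at $0$. It satisfies $\chi(a)\ge a-1/(2D)$ for all $a$, and $\chi(a)\le a+a^2/(2D)$ for $a\ge0$. Hence, for $u\in\mathcal U$,

$$\Psi(X(u,z))\ge\varphi(u)-H^2/D,\qquad \Psi(X(u,z(u)))\le\varphi(u)+H^2/D. \tag{2}$$

Also $\min\Psi=0$, and $X(u,z(u))$ is a minimizer whenever $u\in\mathcal U$ and $\varphi(u)=0$.

**Step 2: bounds.** From now on $x_k,y_k,v_k$ are the shadow iterates. Let $u^\circ$ be the given zero and $x^\circ=X(u^\circ,z(u^\circ))$. Then $h(x_0)\le K$ and $\gamma\|x_0-x^\circ\|\le4+K\gamma$. Since $x^\circ_+\in X^+$, we get $\gamma R\le5$.

By Lemma 2.4(ii), every $U(v_k)$ is within 5 of $u^\circ$. So are $U(x_k)$ and $u_k:=U(y_k)$, which are convex combinations of these points. In particular all of them have norm at most 10, and all first blocks are positive. Lemma 2.4(i) and the blocks $H\mathbf 1\pm z$ give

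$$\|x_k^{\rm f}\|,\quad \|y_k^{\rm f}\|,\quad \|d_k\|,\quad \sum_k\|G_k\|^2\ \le\ K. \tag{3}$$

Put $g_k=DG_k^{\rm s}/\gamma$ and $\theta_k=(\gamma^2/D)\sum_{i=1}^kt_i$. Then

$$U(v_k)=U(v_{k-1})-(\theta_k-\theta_{k-1})g_k. \tag{4}$$

Up to the first index with $\theta_k\ge2\Theta$, the increments of $\theta_k$ are at most $K\gamma$.

We also have $\|g_k\|\le K$. Indeed, let $\Delta$ be the change in $X$ when $u$ changes by a unit vector $e$ and $z$ is fixed. Then $\|\Delta^{\rm f}\|\le K$, and

$$\langle G_k^{\rm s},e\rangle/\gamma+\langle G_k^{\rm f},\Delta^{\rm f}\rangle=\langle G_k,\Delta\rangle=-\langle(y_k^{\rm f})_-,\Delta^{\rm f}\rangle .$$

**Step 3: the trajectory.** Convexity of $\Psi$, together with (2) and (3), yields

$$\varphi(u')\ge\varphi(u_k)+\langle g_k,u'-u_k\rangle-2H^2/D-K\|G_k\|\qquad(u'\in\mathcal U). \tag{5}$$

Call $k$ *good* if the term $K\|G_k\|$ in (5) is at most $H^2/D$. By (3), at most $K$ indices are not good.

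For good $k$, let $\tilde u_k$ minimize $\varphi(u')-\langle g_k,u'\rangle+\frac12\|u'-u_k\|^2$ over $\mathcal U$. By (5), $\|\tilde u_k-u_k\|\le\varepsilon_1$. So $\tilde u_k$ is an interior point, and $\xi_k:=g_k-(\tilde u_k-u_k)$ belongs to $\partial\varphi(\tilde u_k)$. For the other indices take $\tilde u_k=u_k$ and any $\xi_k\in\partial\varphi(u_k)$.

Set $u(\theta)=\tilde u_k$ and $\xi(\theta)=\xi_k$ on $(\theta_{k-1},\theta_k]$. On this interval, (4) gives

$$\|v(\theta)-U(v_k)\|\le3\Theta\varepsilon_1+K\gamma. \tag{6}$$

Under the constant rule, $\|U(v_k)-U(x_k)\|\le K\gamma$. Under Nesterov's rule, $t_k^2x_k=t_{k-1}^2x_{k-1}+t_kv_k$, so

$$U(x_k)=\theta_k^{-1}\sum_{i=1}^k(\theta_i-\theta_{i-1})U(v_i).$$

In both cases $\bar v$ is $H$-Lipschitz and $\|u_k-U(x_k)\|\le K\gamma$. Therefore $\|u(\theta)-\bar v(\theta)\|\le4\Theta\varepsilon_1+K\gamma\le\varepsilon$.

**Step 4: the limit.** We claim that some $k$ with $\theta^*:=\theta_k\in[\Theta,2\Theta]$ satisfies

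$$2\gamma^2t_k^2\Psi(x_k)/D\le\varepsilon^2/16,\qquad \gamma\|v_k^{\rm f}\|\le\varepsilon/4, \tag{7}$$

subject to the proviso in the statement. Under the constant rule this follows at once from Lemma 2.4(i) and (3).

Under Nesterov's rule, at most $K/\gamma$ indices have $\theta_k\le2\Theta$, and at least $1/(K\gamma)$ of them have $\theta_k\ge\Theta$. Since $d_k-d_{k-1}=-G_k-(1-\beta_k)d_{k-1}$, summation by parts and (3) give

$$\sum_{k=1}^m\|d_k^{\rm f}\|^2=\langle d_m^{\rm f},x_m^{\rm f}\rangle-\sum_{k=1}^m\langle d_k^{\rm f}-d_{k-1}^{\rm f},x_{k-1}^{\rm f}\rangle\le K\sqrt m .$$

So some $k$ in the required range has $\|d_k^{\rm f}\|+\|G_k\|\le K\gamma^{1/4}$. As $\gamma t_k\le K$, the second bound in (7) follows. For the first, convexity and (2) give

$$\Psi(x_k)\le\Psi(y_k)\le\varphi(u_k)+H^2/D+K\|G_k\|\le\varphi(u(\theta^*))+2H\varepsilon_1+K\gamma^{1/4}.$$

Since $\gamma^2t_k^2/D=\theta_k\le2\Theta$ and $\varphi(u(\theta^*))=0$, the claim is proved.

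Let $u^*$ be the zero of $\varphi$ nearest to $v(\theta^*)$. It lies within 6 of $u^\circ$, hence in $\mathcal U$. Put $x^*=X(u^*,z(u^*))$. Lemma 2.4(ii), (6) and (7) give

$$\gamma\|v_l-x^*\|\le\|v(\theta^*)-u^*\|+\varepsilon\qquad(l\ge k).$$

Since $\sum\alpha_l=\infty$, the same bound holds for $\limsup_l\gamma\|y_l-x^*\|$. The true iterate has the same first block as the shadow $y_l$, so (1) follows. ■

Next we place exponentially many hinge functions inside one LP function.

**Definition 3.2 (program)** *A program on $\mathbb R^d$ consists of $J=2^m\ge128$, a Boolean circuit with input $j\in\{0,\dots,J-1\}$ and output bits $o_l$, and vectors $\kappa_l\in\mathbb Z^{d+1}$. It defines*

$$(a_j,b_j)=\sum_lo_l\kappa_l,\qquad \psi_j(r)=(\langle a_j,r\rangle-b_j)_+ .$$

*We require $(a_{J-1},b_{J-1})=0$. Put $N=1+\sum_l\|\kappa_l\|_1$ and $\zeta=10^{-7}N^{-2}J^{-1}$. The windows are*

$$I_j=\Big(\frac jJ+\zeta,\ \frac{j+1}J-\zeta\Big)\quad(j<J-1),\qquad I_{J-1}=\Big(1-\frac1J+\zeta,\ \infty\Big).$$

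*The program is **monotone** if $d=1$ and each $\kappa_l$ has the form $(a,0)$ with $a\ge0$. A point $r$ is **admissible** if $\|r\|<2$, or if the program is monotone and $r<2$.*

**Lemma 3.3 (hardness preparations part II)** *From a program one can compute, in polynomial time, a bound $\eta_{\max}>0$ and, for any rational $\eta\in(0,\eta_{\max}]$, an LP function $\varphi(s,r)\ge0$. Its subgradients $(\xi^s,\xi^r)\in\partial\varphi(s,r)$ satisfy the following.*

(i) *Always $0\le-\xi^s\le1$ and $\|\xi^r\|\le\eta N\le\zeta$. If $-\frac12<s<1-\zeta$, then $-\xi^s\ge1-\zeta$. For a monotone program, $\xi^r\ge0$.*

(ii) *If $s\in I_j$ and $r$ is admissible, then $\xi^r\in\eta\,\partial\psi_j(r/\eta)$.*

(iii) *If $s\in I_{J-1}$ and $r$ is admissible, then $\varphi(s,r)=\lambda_0(s^*-s)_+$, for constants $\lambda_0\in[1-\zeta,1]$ and $s^*\in[1,1+2\zeta]$.*

*Proof.* Fix $\sigma_m=\frac12$. Consider the Klee–Minty cube in the variables $\sigma_0,\dots,\sigma_{m-1}$:

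$$\sigma_i/2\le\sigma_{i-1}\le1-\sigma_i/2\qquad(1\le i\le m).$$

All coordinates lie in $(0,1)$, so exactly one inequality of each pair is tight at a vertex. The vertices therefore have $\sigma_0=c_j:=(j+\frac12)/J$ for $0\le j<J$. At a vertex,

$$4\sigma_{i-1}(1-\sigma_{i-1})=\sigma_i+\sigma_i(1-\sigma_i).$$

Iterating this identity shows that the affine function

$$\ell_s=(2s-1)\sigma_0+\sum_{i=1}^m4^{-i}\sigma_i+4^{-m-1}$$

equals $2sc_j-c_j^2$ at vertex $j$. Hence vertex $j$ is its unique maximizer when $j/J<s<(j+1)/J$.

Extend the cube to a polytope $Q$ by three groups of variables, all in $[0,1]$.

- Add variables $\pi_i$ with $\pi_i/J\le2\sigma_{i-1}-\sigma_i$ and $(1-\pi_i)/J\le2-2\sigma_{i-1}-\sigma_i$. At a vertex of the cube, one right side is $0$ and the other is at least $2/J$. So the $\pi_i$ are then forced to be bits, and $j$ is computable from them.
- Write the circuit that computes $j$ and then the $o_l$ with NAND gates. For a gate with inputs $a,b$ and output $o$, impose $o\ge1-a$, $o\ge1-b$ and $o\le2-a-b$. Boolean inputs force the correct output.
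- Add $\lambda$ and $o'_l$ with $\lambda+o_l-1\le o'_l\le\min(\lambda,o_l)$. For Boolean $o_l$ this forces $o_l'=\lambda o_l$.

Put $(a,b)=\sum_lo'_l\kappa_l$. On the face $Q_j$ above vertex $j$, this pair ranges over $\{\lambda(a_j,b_j):0\le\lambda\le1\}$. Define

$$\Phi(s,r)=\max_Q\Big[\frac\zeta2\ell_s+\eta\langle a,r\rangle-\eta^2b\Big],\qquad \varphi=(1-s+\Phi)_+ .$$

By duality these are LP functions. The subgradients of $\Phi$ have the form $(\zeta\sigma_0,\eta a)$. Taking $\lambda=0$ shows that $\Phi\ge-\zeta$ for $s\ge-\frac12$. This proves (i) once $\eta N\le\zeta$.

At a vertex of $Q$ outside $Q_j$, the deficit $2sc_j-c_j^2-\ell_s$ is affine in $s$. At each finite endpoint of $I_j$ it is a positive rational of polynomial bit size. For $j=J-1$ it is also nondecreasing in $s$. So it is at least a computable $\Gamma=2^{-\mathrm{poly}}\le1$ throughout $I_j$, uniformly in $j$.

Take $\eta_{\max}=\zeta\Gamma/(13N)$. For $\|r\|<2$ the last two terms in the bracket total at most $3\eta N$ in absolute value. So for $s\in I_j$ the maximum is attained on $Q_j$, and

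$$\Phi(s,r)=\frac\zeta2(2sc_j-c_j^2)+\eta^2\psi_j(r/\eta). \tag{8}$$

For a monotone program, (8) extends to all $r\le0$: the upper bound is $\Phi(s,r)\le\Phi(s,0)$, and the lower bound comes from $\lambda=0$. Both (ii) and (iii) follow from (8). ■

We call $s$ the *clock* and $r$ the *register*. Put $\rho=1$ in the plain case and $\rho=2$ in the accelerated case.

**Lemma 3.4 (hardness preparations part III)** *Let $\varphi$ be as in Lemma 3.3, and let $\xi(\theta)\in\partial\varphi(s(\theta),r(\theta))$ be piecewise constant. Put $v^s(\theta)=-\int_0^\theta\xi^s$, and suppose that $|s-\bar v^s|\le\varepsilon\le\zeta$. Outside a set $E\subset[0,\rho)$ of measure at most $12J\zeta$,*

$$s(\theta)\in I_j\qquad\text{for }j=\min(\lfloor J\theta/\rho\rfloor,\ J-1).$$

*In the plain case, if $r(\theta)$ is always admissible, then $|v^s(\theta)-s^*|\le\varepsilon$ for $\theta\ge2$. In the accelerated case, both $s(\theta)$ and $v^s(\theta)$ exceed $s^*$ for $\theta\ge10$.*

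*Proof.* By Lemma 3.3(i), $v^s$ and $\bar v^s$ are nondecreasing, and $0\le\bar v^s\le\theta/\rho$. While $\theta/\rho<1-2\zeta$, we therefore have $s<1-\zeta$ and $-\xi^s\ge1-\zeta$. It follows that $|s-\theta/\rho|\le2\zeta$ during this period, and that $s\ge1-4\zeta$ afterwards. Let $E$ be the set where $\theta/\rho$ is within $3\zeta$ of some $j/J$ with $j<J$.

In the plain case, Lemma 3.3(iii) applies after this period. Then $v^s$ rises at rate at least $1-\zeta$ while it is below $s^*-\varepsilon$, and it cannot rise above $s^*+\varepsilon$. In the accelerated case $v^s(2)\ge1.9$, so $\bar v^s\ge1.5$ for $\theta\ge10$. ■

### 3.2 Proving hardness for constant momentum

**Theorem 3.5 (hardness under the constant rule)** *For every fixed rational $\alpha\in(0,1]$, the problem $\mathrm{LIMIT}(1)$ for (P) under the constant rule is PSPACE-hard.*

*Proof.* Take the $S$ transfers following Fact 2.5. Put $M=400S$, and let $J$ be the least power of two above $SM$. Assign to each transfer $p\to q$ a block of $M$ consecutive windows, with hinges

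$$J\,\langle i\,e_p-(M-i)e_q,\ r\rangle_+\qquad(i=1,\dots,M).$$

All remaining hinges are zero. This program has a circuit of polynomial size.

Consider first the exact flow $z'\in-\partial\psi_{\lfloor J\theta\rfloor}(z)$ on $[0,1]$, with $z(0)=e_1$. In each window with a nonzero hinge, $z$ moves orthogonally toward a half-space through the origin, at speed at least $J$. Since $\|z\|\le1$, it completes the projection within that window.

A multiple of $e_c$ with $c\notin\{p,q\}$ does not move during the transfer. A positive multiple of $e_p$ is projected successively onto the rays through $(M-i)e_p+ie_q$, ending on the ray through $e_q$. The angle between consecutive rays has sine at most $2/M$. So each projection retains a fraction at least $1-4/M^2$ of the length. Hence $z(1)=\lambda e_c$, where $c$ is the final slot and $1\ge\lambda\ge1-4S/M=0.99$.

Apply Lemma 3.3, and then Lemma 3.1 with $u_0=(0,\eta e_1)$, $\Theta=2$ and $\varepsilon=\zeta\eta$. The required zero is $(2,\eta e_1)$. The register stays admissible because its force is at most $\zeta$.

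Outside $E$, Lemmas 3.3(ii) and 3.4 and the monotonicity of $\partial\psi_j$ give

$$\frac{d}{d\theta}\,\frac12\|v^r/\eta-z\|^2\le2N\varepsilon/\eta .$$

On $E$ the derivative is at most $4N^2$. Thus

$$\|v^r(1)/\eta-z(1)\|^2\le4N\zeta+96N^2J\zeta<10^{-4}.$$

After time 1, $v^r$ is constant. By Lemma 3.4, $v(\theta^*)$ is within $\varepsilon$ of a zero of $\varphi$. By (1), the $r_1$ coordinate of $U(x_\infty)$ is at least $0.9\eta$ if the word is accepted, and at most $0.1\eta$ otherwise. The threshold $\tau=(20+\eta/2)/\gamma$ separates the two cases with margin $0.4\eta/\gamma\ge2$. ■

### 3.3 Proving hardness of approximation for Nesterov's rule

The signal in Theorem 3.5 is exponentially smaller than $R$. Under Nesterov's rule, a brief force can change $v$ substantially while barely moving its running mean. We use this to move the token and then to amplify the answer.

**Theorem 3.6 (hardness of approximation under Nesterov's rule)** *There is an absolute constant $c>0$ such that $\mathrm{LIMIT}(cR)$ for (P) under Nesterov's rule is PSPACE-hard.*

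*Proof.* **Step 1: the main program.** Split each transfer $p\to q$ into two legs,

$$e_p\ \to\ -(e_p+e_q)\ \to\ e_q .$$

For a leg from $Y$ to $Y'$, the vector $a=Y-Y'$ satisfies

$$\|a\|^2=5,\qquad\langle a,Y\rangle\ge2,\qquad\langle a,Y'\rangle\le-2.$$

Start successive legs at the windows $j=32,64,\dots$, and let $J\ge32(2S+2)$ be the next power of two. For the leg starting at $j$, put $\kappa=(2j+1)/32$ and

$$\psi_j(r)=\tfrac J2(\kappa+1)\big(\langle a,r\rangle-1\big)_+,\qquad \psi_{j+16}(r)=\tfrac J2\kappa\big(-\langle a,r\rangle-1\big)_+ .$$

All other hinges are zero. Window $j$ corresponds to the times $[2j/J,\,2(j+1)/J)$.

Define an ideal force $\xi^\circ$ as follows. If the token is being transferred, $\xi^\circ$ is the gradient of the sloped side of the current hinge. Otherwise $\xi^\circ=0$. Let $z=e_1-\int_0^\theta\xi^\circ$, and let $\bar z$ be its running mean, so that $(\theta\bar z)''=-\xi^\circ$.

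Suppose that $z=\bar z=Y$ when a leg begins. The two impulses are $(\kappa+1)a$ and $-\kappa a$, centered at $\theta'=(2j+1)/J$ and $\theta''=(2j+33)/J$. Since $(\kappa+1)\theta'=\kappa\theta''$, after both windows we have

$$\theta\bar z=\theta Y-(\kappa+1)(\theta-\theta')a+\kappa(\theta-\theta'')a=\theta Y' .$$

So the leg ends with $z=\bar z=Y'$. Consequently $z(2)=\bar z(2)$ is the basis vector of the final slot. Throughout a leg, $\bar z$ lies on the segment $[Y,Y']$.

During window $j$ we have $\|\bar z-Y\|\le(\kappa+1)\|a\|/(2j)\le\|a\|/16$. During window $j+16$ we likewise have $\|\bar z-Y'\|\le\|a\|/16$. In these windows the argument of the hinge at $\bar z$ exceeds $\frac12$ if the token is being transferred, and equals $-1$ otherwise. Since $\|a\|/5<\frac12$,

$$\|r-\bar z(\theta)\|\le\tfrac15\quad\Longrightarrow\quad\partial\psi_{\lfloor J\theta/2\rfloor}(r)=\{\xi^\circ(\theta)\}. \tag{9}$$

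**Step 2: the amplifiers.** Consider the monotone program with 128 windows whose only nonzero hinge is $\psi_{64}(r)=768\,r_+$. Lemma 3.3 gives a fixed function $\varphi_*$ with absolute constants $\eta_*,\zeta_*,N_*$. Let $\varphi_0$ be the function of the main program, with parameters $\zeta$, $N$ and $\eta\le\eta_*$. For $i\ge1$ put

$$\omega_i=2^{i-3}\eta,\qquad A_i=\omega_i/\eta_*,\qquad \tau_1=\eta/2,\qquad \tau_{i+1}=\tau_i-6\omega_i .$$

Let $I$ be the largest even index with $A_I\le1$, and let $\Lambda=\lceil1000/\eta\rceil$. Define

$$\varphi(s_0,\dots,s_I,r)=\varphi_0(s_0,r)+\sum_{i=1}^I\frac{A_i^2}{\Lambda^i}\,\varphi_*\Big(\frac{s_i}{A_i},\ \frac{r_1-\tau_i}{A_i}\Big).$$

Since $I=O(\log(1/\eta))$, this is an LP function of polynomial size.

Let $u_0$ have all clocks zero and $r=\eta e_1$. Setting $s_0=2$ and $s_i=2A_i$ gives a zero of $\varphi$ within distance 4. Apply Lemma 3.1 with $\Theta=10\Lambda^I$ and $\varepsilon=\zeta\zeta_*\eta$.

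By the sum rule, the force is a sum of subgradients of the summands. Only summand $i$ acts on $s_i$. So Lemma 3.4 applies to each clock separately, with time measured in units $\Lambda^i$ and length in units $A_i$ (take $A_0=1$).

For $i\ge1$, the force of summand $i$ on the register is a nonnegative multiple of $e_1$, of size at most $\omega_iN_*/\Lambda^i\le\zeta_*A_i/\Lambda^i$. Hence, for every $i\ge0$,

$$\text{the summands after the }i\text{th give the register a total impulse of at most }1/\Lambda\text{ on }[0,2\Lambda^i]. \tag{10}$$

**Step 3: the main program runs correctly.** Suppose that $\|\bar v^r/\eta-\bar z\|\le\frac1{10}$ up to some time in $[0,2]$. By (9), the force of $\varphi_0$ on the register equals $\eta\xi^\circ$ up to that time, outside $E$. With (10), this gives

$$\|v^r/\eta-z\|\le24NJ\zeta+1/(\Lambda\eta)\le0.01 .$$

The same bound holds for the running means. By continuity the supposition never fails, so both bounds hold on all of $[0,2]$.

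**Step 4: the register stays admissible.** Let $C=\{r:\|r\|\le\frac12,\ r_1\le2\eta\}$. Any $r$ within $\eta$ of $C$ is admissible for every summand, because $\|r\|<2$ and

$$(r_1-\tau_i)/A_i\le(3\eta+6\omega_i)/A_i\le18\eta_*<2 .$$

By Step 3, $\bar v^r\in C$ on $[0,2]$, and $\|v^r(2)\|\le1.01\eta$.

Suppose that $\bar v^r$ stays within $\eta/2$ of $C$ up to some later time. Until then, Lemmas 3.3(iii) and 3.4 show that summand $i$ exerts no force on the register after time $2\Lambda^i$. So after time 2, $v^r$ moves only in the direction $-e_1$, by at most $\sum_{i\ge1}2\zeta_*A_i\le4\zeta_*$. Thus $v^r$ stays in the convex set $C$, and so does $\bar v^r$. By continuity this holds up to time $2\Theta$.

**Step 5: each amplifier doubles the signal.** Write $v_1,\bar v_1,u_1$ for the $r_1$ coordinates of $v,\bar v,u$, and put

$$W_i=\frac{v_1(2\Lambda^{i-1})-\tau_i}{\omega_i}\qquad(1\le i\le I+1).$$

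By Step 3, $W_1$ is within $0.04$ of $2$ if the word is accepted, and within $0.04$ of $-2$ otherwise. We show by induction that $1\le|W_i|\le3$ and that the signs alternate.

The nonzero hinge of amplifier $i$ is scheduled for the times $[\Lambda^i,\frac{65}{64}\Lambda^i]$. Outside the exceptional set, its impulse there is at most $12\omega_i$. On $[2\Lambda^{i-1},2\Lambda^i]$ the earlier summands do not act on the register. The exceptional set and the later summands together change $v_1$ by at most $0.01\omega_i$, by (10).

At a time in the scheduled window, the running mean gives weight at most $2/\Lambda$ to $[0,2\Lambda^{i-1}]$, and weight at most $1/64$ to the window itself. By Step 4, $\bar v_1$ and $v_1$ differ by at most 1 at time $2\Lambda^{i-1}$. Therefore

$$\Big|\frac{u_1(\theta)-\tau_i}{\omega_i}-W_i\Big|\le\frac{2}{\Lambda\omega_i}+0.01+\frac{12}{64}+\frac{\varepsilon}{\omega_i}<\frac14 .$$

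So the argument of the hinge has the sign of $W_i$ throughout the window. By Lemma 3.3(ii), up to an error of $0.02$,

$$\frac{v_1(2\Lambda^i)-\tau_i}{\omega_i}=\begin{cases}W_i-12&\text{if }W_i>0,\\ W_i&\text{if }W_i<0.\end{cases}$$

Adding 6 and dividing by 2 gives $W_{i+1}$. It has the opposite sign to $W_i$, and $1.49\le|W_{i+1}|\le2.51$. This completes the induction.

**Step 6: reading the answer.** After time $2\Lambda^I$, $v^r$ is constant. Since $I$ is even, $v_1(\theta^*)-\tau_{I+1}$ is positive exactly when the word is accepted. Its absolute value is at least $\omega_{I+1}>\eta_*/2$, because $A_I>\frac14$.

By Lemma 3.4 and Step 4, $\varphi(u(\theta^*))=\varphi(v(\theta^*))=0$. So (1) gives $\|U(x_\infty)-v(\theta^*)\|\le\varepsilon$. The threshold $\tau=(20+\tau_{I+1})/\gamma$ therefore separates the two cases with margin

$$\frac{\eta_*}{4\gamma}\ge\frac{\eta_*}{20}R .$$

Take $c=\eta_*/20$. ■

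## 4 The method without momentum

In this section $\alpha=1$, so $x_k=T^kx_0$.

### 4.1 Upper bounds

The comparison with proximal steps below is an error estimate of classical type; see [18].

**Proposition 4.1 (upper bounds for projected gradient)** *For (P) with $\alpha=1$:*

(i) *$\mathrm{LIMIT}(1)$ can be decided in polynomial space.*

(ii) *For $\varepsilon\in(0,1)$, a point within $\varepsilon R$ of $x_\infty$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Subtract a constant so that $\min F=0$, and let $x^*=\Pi_{X^+}x_0$. For $x\ge0$ we have $F(x)\ge\frac12\|A(x-x^*)\|^2$. Hoffman's bound [10, 19] gives $\operatorname{dist}(x,X^+)\le H\|A(x-x^*)\|$, with $H$ of polynomial bit size.

The inequality $\mathcal E\ge0$ shows that $F(x_k)$ is nonincreasing, that $F(x_k)\le R^2/(2k)$, and that the distance to each minimizer is nonincreasing. Hence

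$$\|x_k-x_\infty\|\le2\operatorname{dist}(x_k,X^+)\le2HR/\sqrt k . \tag{11}$$

Since $T$ is nonexpansive, rounding errors only add. So exponentially many steps at polynomial precision prove (i).

For (ii), put $k_0=\lceil16/\varepsilon^2\rceil$, $\lambda_l=\lfloor k_l/k_0\rfloor$ and $k_{l+1}=k_l+\lambda_l$. Let $z_0=x_{k_0}$ and $z_{l+1}=\operatorname{prox}_{\lambda_lF}(z_l)$. For every $z\ge0$,

$$\|z-x_{k_{l+1}}\|^2\le\|z-x_{k_l}\|^2+2\lambda_l\big(F(z)-F(x_{k_{l+1}})\big),$$

$$\|z-z_{l+1}\|^2\le\|z-z_l\|^2+2\lambda_l\big(F(z)-F(z_{l+1})\big).$$

Use the first inequality with $z=z_l$ and the second with $z=x_{k_{l+1}}$. Adding them, and summing by parts, gives

$$\|z_l-x_{k_l}\|^2\le2\sum_{i<l}\lambda_i\big(F(z_i)-F(z_{i+1})\big)\le\frac2{k_0}\Big(k_0F(z_0)+\sum_{i<l}\lambda_iF(z_{i+1})\Big)\le\frac{R^2}{k_0}.$$

The last step uses $2k_0F(z_0)\le R^2-\|z_0-x^*\|^2$ and the second inequality with $z=x^*$.

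After $O(k_0\log(2H/\varepsilon))$ steps we have $k_l\ge64H^2/\varepsilon^2$. Then (11) gives $\|z_l-x_\infty\|\le\varepsilon R/2$. Each proximal step, like the computation of $R^2$, reduces to convex quadratic programming, which takes polynomial time [14]. Proximal maps are nonexpansive, so their outputs can be rounded to polynomial precision with total error at most $\varepsilon R/2$. ■

### 4.2 Alternating projections between sets that meet

**Corollary 4.2 (the limit of alternating projections)** *For $\alpha=1$, the problem $\mathrm{LIMIT}(1)$ is PSPACE-complete. This remains true when $V\cap\mathbb R^n_+\ne\emptyset$.*

*Proof.* The first statement combines Theorem 3.5 and Proposition 4.1. For the second, take the instance of Theorem 3.5, which has margin at least 2. The vector $\nu=(0,\dots,0,1,1/D)$ satisfies $P\nu=0$. Every minimizer of $h$ has negative part $\nu$. For a large integer $\Lambda$, put

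$$V'=\{(x+(1-\lambda)\nu,\ \Lambda\lambda):\ x\in V,\ \lambda\in\mathbb R\}\subseteq\mathbb R^{n+1}.$$

This subspace meets the orthant at $\lambda=0$. Its $x$ directions are orthogonal to its $\lambda$ direction. Start at $(x,\lambda)=(x_0,1)$.

Let $x^*$ be the original shadow limit. By (11), some $k$ of polynomial bit size brings the original shadow iterate within $0.1$ of $x^*$.

Every new shadow step has length at most $\|(x_0)_-\|$, so it changes $\lambda$ by at most $\|(x_0)_-\|/\Lambda$. Its action on $x$ is $x\mapsto x+P(x+(1-\lambda)\nu)_-$. This differs from the original nonexpansive map by at most $|1-\lambda|\,\|\nu\|$. So for a suitable $\Lambda$ of polynomial bit size, step $k$ has $\|x-x^*\|\le0.2$ and $\lambda\in[0,2]$.

From a point $(x^*,\lambda)$ with $\lambda\ge0$, the iteration fixes $x^*$ and only shrinks $\lambda$. By nonexpansiveness, the $x$ part of every later shadow iterate is within $0.2$ of $x^*$. The vector $\nu$ vanishes in the output coordinate. Hence the answer is unchanged, and the margin is at least 1. ■

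**Remark 4.3 (scope)** The reductions use exponentially large numbers, and the constant $c$ is very small. In Theorems 3.5 and 3.6, $V$ misses the orthant. We claim membership in PSPACE only for $\alpha=1$. The theorems do not cover constant momentum tuned to the quasi strong convexity constant of the instance.
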